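\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title[Length and absolute continuity of eigenvalue curves]{Global length bounds for unstable eigenvalues of analytic families, and absolute continuity of eigenvalues of nonpositive type}
\author{Claude}
\date{Autonomous unpublished manuscript}

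\begin{abstract}
Let $B(t)$ be an analytic family of bounded operators on a Banach space whose spectrum in the open upper half-plane consists, for real $t$, of at most $p$ eigenvalues counted with multiplicity. It is shown that over a compact parameter interval these eigenvalues travel a total distance of at most $cp^2$. The constant $c$ is explicit and depends only on the interval, the domain of analyticity and a bound for $B$ there. The order $p^2$ is optimal. A counterpart of Rellich's theorem is derived: the eigenvalues of nonpositive type of an analytic family of bounded selfadjoint operators in a Pontryagin space are absolutely continuous, also where they lie in the essential spectrum. For matrices $A+tC$ with $C$ of rank $k$ and at most $p$ eigenvalues in the unit disc for every real $t$, the eigenvalue curves have length at most $\pi^2pk$ in the disc. This is sharp for $p=1$.
\end{abstract}

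\maketitle

\section{Introduction}

By Rellich's theorem, the eigenvalues of a Hermitian matrix depending analytically on a real parameter can be arranged into analytic functions. For general matrices one has instead the local theory of Puiseux series \cite{Kato} and the Sobolev estimates of Parusi\'nski and Rainer \cite{PR}, whose constants depend on the size of the matrix. Ran and Wojtylak \cite{RW} examined how much of Rellich's theorem survives globally for $A+tuv^*$. They obtained analytic eigenvalue curves on $t>0$ for generic complex vectors. They also showed that for real, $H$-selfadjoint and $J$-Hamiltonian matrices analyticity is destroyed by collisions which persist under small changes of the data.

One is led to ask what takes the place of analyticity. For a single matrix family the curves are piecewise analytic, so a meaningful answer should be uniform in the dimension and should hold for operators. A selfadjoint operator in a Pontryagin space with $\kappa$ negative squares has $\kappa$ \emph{eigenvalues of nonpositive type}, and they depend continuously on the operator, cf.\ \cite{LN}. However, already for $\kappa=1$ such an eigenvalue may enter and leave the essential spectrum infinitely often (Example~\ref{ex:cantor}), and then the local theory does not apply. De Snoo, Winkler and Wojtylak \cite{SWW,SWW2} studied its path for $\kappa=1$ and perturbations of rank one, and proved that it is a Jordan curve on the Riemann sphere. In that case rectifiability can be read off, after a Cayley transform, from Solynin's theorem on hyperbolic convexity \cite{Sol} and Brown Flinn's perimeter bound \cite{BF}. We know of no earlier dimension-free result of this kind for $\kappa>1$ or for perturbations of arbitrary rank.

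Our first main result needs no structure at all. Call an eigenvalue \emph{unstable} if it lies in the open upper half-plane. Let $B(\tau)$ be holomorphic and of norm at most $M$ on the closed ellipse with foci $\pm1$ and semi-axes $\cosh h$, $\sinh h$. If for $\tau\in[-1,1]$ the spectrum in the open upper half-plane consists of at most $p$ eigenvalues, then
$$
\int_{-1}^1\ \sum_{\im\lambda_j(t)>0}|\lambda_j'(t)|\,dt\le\frac{\pi^2p^2M}{h}.
$$
The dimension, the rest of the spectrum and the conditioning of the eigenvalues play no role. We prove this in Section~\ref{s:ang}, first for an angular parameter (Theorem~\ref{th:ang}), and we show that the order $p^2$ cannot be improved.

The second main result, Theorem~\ref{th:pont} in Section~\ref{s:global}, answers the question above. If $B(t)$ is selfadjoint in a Pontryagin space, then all its eigenvalues of nonpositive type, real or not, are absolutely continuous and obey the same bound with $p=\kappa$. Corollary~\ref{cor:unb} extends the absolute continuity to unbounded operators with analytic resolvent.

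In Section~\ref{s:rank} we turn to $n\times n$ matrices $A+tC$ with $C$ of rank $k$, and let $t$ run through the whole real line. There the norms disappear from the estimates (Theorem~\ref{th:rank}). For example, if $A$ and $C$ are $H$-selfadjoint and $H$ has $\kappa$ negative eigenvalues, then all $n$ eigenvalue curves together have spherical length at most $2\pi k(1+\pi\kappa)$. Without structure the bound for $k=1$ is $2\pi n$, by a theorem of Eremenko and Hayman \cite{EH}.

All these results rest on one inequality on Riemann surfaces, proved in Section~\ref{s:key}. Its closest relative is the theorem of Hayman and Wu \cite{HW} on the preimage of a line under a conformal map of the disc, whose sharp constant $\pi^2$ was recently found by Ivanisvili \cite{Iv}. From the proofs of that theorem in \cite{FHM,Oy1} we borrow the idea of comparing a surface with its mirror image. Our surfaces are in general not simply connected, and their number of sheets is controlled only over the real line. We handle this by considering distances between all pairs of sheets, a device suggested by a potential function of Braverman, Rao, Raz and Yehudayoff \cite{BRRY} in the theory of branching programs.

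\section{Preliminaries}\label{s:prel}

All spaces are complex, $\Comp^+$ is the open upper half-plane and $\Disc$ is the open unit disc. An eigenvalue is \emph{discrete} if it is isolated in the spectrum and its Riesz projection has finite rank. Discrete eigenvalues are always counted with algebraic multiplicity. A function is holomorphic on a closed set if it is so on a neighbourhood of that set.

Let $B(\tau)$ be a holomorphic family of bounded operators. If $\lambda_0$ is a discrete eigenvalue of $B(\tau_0)$, then near $(\tau_0,\lambda_0)$ the spectrum is given by an equation $\det(\lambda I-B_0(\tau))=0$ with a holomorphic matrix $B_0$, see \cite[Section VII.1.3]{Kato}. Suppose that all pairs $(\tau,\lambda)$ with $\lambda\in\sigma(B(\tau))$ in some open set $\Omega$ are of this kind. Then they form a closed analytic curve in $\Omega$. The \emph{spectral surface} in $\Omega$ is the disjoint union $X$ of the normalizations of its irreducible components, each repeated according to its multiplicity. Both $\tau$ and $\lambda$ are holomorphic functions on $X$, and $\tau$ is nonconstant on every component. The points of $X$ over $\tau_0$, counted with ramification, correspond to the eigenvalues $\lambda$ of $B(\tau_0)$ with $(\tau_0,\lambda)\in\Omega$.

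If the spectrum of $B(t)$ in an open set $D$ is discrete for all $t$ in a real interval, then the \emph{length of the eigenvalue curves in $D$} is
$$
\int\sum_{\lambda_j(t)\in D}|\lambda_j'(t)|\,dt .
$$
The derivatives exist for all but countably many $t$. On a spectral surface this is the integral of $|d\lambda|$ over the points lying above the interval.

\begin{lemma}\label{l:sel}
Let $f_1,\dots,f_N$ and $\beta$ be continuous complex functions on a compact interval, with $\beta(t)\in\{f_1(t),\dots,f_N(t)\}$ for all $t$. If all $f_i$ have bounded variation, or are all absolutely continuous, then the same holds for $\beta$.
\end{lemma}

\begin{proof}
The connected set $\beta([a,b])$ is covered by the curves $f_i([a,b])$. Projecting onto a line through $\beta(a)$ and $\beta(b)$ we get $|\beta(b)-\beta(a)|\le\sum_i\operatorname{Var}_{[a,b]}f_i$.
\end{proof}

Now let $\cH$ be a Hilbert space and $H=H^*=H^{-1}$. Put $\cH_\pm=\ker(H\mp I)$ and $[x,y]=\langle Hx,y\rangle$, and assume that $\kappa=\dim\cH_-$ is finite and nonzero. This is a Pontryagin space with $\kappa$ negative squares. A vector is \emph{nonpositive} if $[x,x]\le0$. A subspace of nonpositive vectors has dimension at most $\kappa$, and those of dimension $\kappa$ are the graphs of contractions $K:\cH_-\to\cH_+$.

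Let $B$ be bounded and $H$-selfadjoint, i.e., $HB=B^*H$. For $\im\lambda\ge0$ let $\kappa(\lambda)$ be the largest dimension of a nonpositive subspace of the root space $\bigcup_j\ker(B-\lambda I)^j$. The numbers $\lambda$, each repeated $\kappa(\lambda)$ times, are the \emph{eigenvalues of nonpositive type} of $B$.

The operator $B$ differs from the selfadjoint operator $HB$ by finite rank, and it is similar to $B^*$. So its nonreal spectrum consists of conjugate pairs of eigenvalues, and their eigenvectors satisfy $[x,x]=0$. Consequently, every eigenvalue with a nonpositive eigenvector is an eigenvalue of nonpositive type or the conjugate of one.

Unordered $\kappa$-tuples of complex numbers will be compared in the metric
$$
d(a,b)=\min_{\pi}\sum_{j=1}^\kappa|a_j-b_{\pi(j)}|,
$$
where $\pi$ runs through the permutations. The next lemma, which contains Pontryagin's invariant subspace theorem, is classical, cf.\ \cite{AI}. We recall the proof in the form that we need.

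\begin{lemma}\label{l:pont}
Let $B$ be bounded and $H$-selfadjoint.
\begin{itemize}
\item[(i)] If $\cL$ is a $\kappa$-dimensional nonpositive invariant subspace of $B$ and $\sigma(B|_\cL)\subseteq\Comp^+\cup\Real$, then the eigenvalues of $B|_\cL$ are precisely the eigenvalues of nonpositive type of $B$, including multiplicities.
\item[(ii)] For $\eta>0$ the operator $B-\ii\eta H$ has no real spectrum. Its spectral subspace for $\Comp^+$ is nonpositive and has dimension $\kappa$.
\item[(iii)] A subspace as in {\rm(i)} exists. If $H$-selfadjoint operators $B_n$ converge to $B$ in norm and $0<\eta_n\to0$, then the $\kappa$ eigenvalues of $B_n-\ii\eta_nH$ in $\Comp^+$ converge in the metric $d$ to the eigenvalues of nonpositive type of $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Root spaces of different points of $\Comp^+\cup\Real$ are linearly independent and $[\cdot,\cdot]$-orthogonal, so $\sum\kappa(\lambda)\le\kappa$. The multiplicity of $\lambda$ for $B|_\cL$ is at most $\kappa(\lambda)$, and these multiplicities add up to $\kappa$. This gives (i).

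Put $T=B-\ii\eta H$. For real $\xi$ the operator $H(T-\xi I)=H(B-\xi I)-\ii\eta I$ is invertible. Hence $\cH$ is the direct sum of the spectral subspaces $\cL_+$, $\cL_-$ of $T$ for the upper and the lower half-plane. For $x_s=\e^{\ii sT}x$ we have $\frac{d}{ds}[x_s,x_s]=2\eta\norm{x_s}^2$, and $x_s\to0$ as $s\to\pm\infty$ if $x\in\cL_\pm$. Thus $[x,x]<0$ on $\cL_+\setminus\{0\}$ and $[x,x]>0$ on $\cL_-\setminus\{0\}$. The first fact gives $\dim\cL_+\le\kappa$. The second gives $\cL_-\cap\cH_-=\{0\}$, so $\dim\cL_+\ge\kappa$. This proves (ii).

By (ii) there are contractions $K_n:\cH_-\to\cH_+$ and a bounded sequence of operators $Z_n$ in $\cH_-$, with spectra in $\Comp^+$, such that
$$
(B_n-\ii\eta_nH)(I+K_n)=(I+K_n)Z_n .
$$
Every subsequence has a further one along which $K_n\to K$ weakly and $Z_n\to Z$. Then $B(I+K)=(I+K)Z$, so the graph of $K$ is a subspace as in (i), and (i) identifies the eigenvalues of $Z$. Statement (iii) follows.
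\end{proof}

\begin{example}\label{ex:cantor}\rm
Let $(a_j)_{j\ge1}$ be dense in $[0,1]$ and let $b_j=4^{-j-1}$. In $\Comp\oplus\ell^2$ with $H=(-1)\oplus I$ consider the rank one perturbation
$$
B(t)=\begin{bmatrix}t&-b^*\\ b&\diag(a_j)\end{bmatrix},
\qquad\text{and put}\qquad g(\lambda)=\sum_j\frac{b_j^2}{|\lambda-a_j|^2}.
$$
The eigenvectors with first coordinate $1$ are $x=(1,(b_j/(\lambda-a_j))_j)$, where $g(\lambda)<\infty$ and $t=\lambda+\sum_jb_j^2/(\lambda-a_j)$. Here $[x,x]=g(\lambda)-1$ and $\im t=(1-g(\lambda))\im\lambda$. So for real $t$ the eigenvalue of nonpositive type visits every real $\xi$ with $g(\xi)\le1$, and passes strictly above every other real $\xi$. (The same curves occur in Biane's description of free convolution \cite{Biane}.)

The set of $\xi\in[0,1]$ with $g(\xi)\le1$ is closed and contains no $a_j$. It contains all $\xi\in[0,1]$ with $|\xi-a_j|\ge2^{-j-2}$ for every $j$. Thus the path meets the essential spectrum $[0,1]$ in a nowhere dense set of measure at least $1/2$, and it makes infinitely many excursions into $\Comp^+$.
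\end{example}

\section{A length inequality on Riemann surfaces}\label{s:key}

Riemann surfaces may have countably many components. The Laplacian of a subharmonic or superharmonic function is understood as a measure, normalized by $\Delta\log|z|=2\pi\delta_0$. It does not depend on the local coordinate, and it has no atoms if the function is finite and continuous.

\begin{proposition}\label{p:key}
Let $X$ be a Riemann surface and assume that
\begin{itemize}
\item[(a)] $\tau$ is a meromorphic function on $X$, nonconstant on every component, which takes each real value at no more than $p$ points;
\item[(b)] $w:X\to(0,\infty)$ is continuous and superharmonic, the sets $\{w\ge\varepsilon\}$ are compact for $\varepsilon>0$, and $-\Delta w$ has total mass $m<\infty$.
\end{itemize}
Put $\Gamma=\tau^{-1}(\Real)$. Then all holomorphic maps $\varphi:X\to\Disc$ and $\lambda:X\to\Comp^+$ satisfy
\begin{equation}\label{key}
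\int_\Gamma\frac{w\,|d\varphi|}{1-|\varphi|^2}\le\frac\pi4\,pm,
\qquad
\int_\Gamma\frac{w\,|d\lambda|}{\im\lambda}\le\frac\pi2\,pm .
\end{equation}
\end{proposition}

Nothing is assumed about the nonreal values of $\tau$, or about the valence of $\varphi$ and $\lambda$. This is what makes the later estimates independent of the dimension.

\begin{proof}
The two inequalities are equivalent via $\varphi=(\lambda-\ii)/(\lambda+\ii)$, and we prove the first. Compact components of $X$ may be discarded, as $\varphi$ is constant on them. It is enough to estimate the integral over a set $K\subseteq\Gamma$ which is a finite union of disjoint closed arcs, each having a neighbourhood on which $\tau$ is finite and injective.

\emph{Step 1: a cutoff function.}
On each component $w$ is a nonconstant positive superharmonic function, so each component has a Green function. Let $q$ be the equilibrium potential of $K$, that is, the least nonnegative superharmonic function on $X$ which is at least $1$ on $K$. Arcs are regular for the Dirichlet problem. Hence $q$ is continuous, $0\le q\le1$, $q=1$ on $K$, and $\nu=-\Delta q$ is carried by $K$. Moreover $q\le w/\min_Kw$. So both $q$ and $w$ vanish at infinity, and they are the Green potentials of their Riesz measures. By the symmetry of the Green function,
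\begin{equation}\label{recip}
\int_Xw\,d\nu=\int_Xq\,d(-\Delta w)\le m .
\end{equation}

\emph{Step 2: the surface of pairs.}
Let $\bar X$ be $X$ with the conjugate complex structure. Let $Y$ be the normalization of the closed analytic curve
$$
\{(P,P')\in X\times\bar X:\ \tau(P)=\overline{\tau(P')}\}.
$$
The projections $\pi_1,\pi_2:Y\to X$ are holomorphic and antiholomorphic, respectively. They are nonconstant on every component, and $(\pi_1,\pi_2):Y\to X\times X$ is proper. For a function $f$ on $X$ write $f_i=f\circ\pi_i$.

If $P\in K$, then $\tau(P)$ is real and $d\tau(P)\ne0$. Hence the curve is smooth at all its points $(P,P')$ and $(P',P)$, and by (a) each set $\pi_i^{-1}(P)$ has at most $p$ elements. Outside a discrete set, $\pi_i$ is a local conformal or anticonformal isomorphism, and there $\nu_i=-\Delta q_i$ is the local pullback of $\nu$. As $\nu_i$ has no atoms, \eqref{recip} gives
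\begin{equation}\label{pull}
\int_Yw_i\,d\nu_i\le p\int_Xw\,d\nu\le pm,\qquad i=1,2 .
\end{equation}

\emph{Step 3: a subharmonic distance.}
For the Poisson kernel $\mathcal P(z,\theta)=(1-|z|^2)/|\e^{\ii\theta}-z|^2$ one has
\begin{equation}\label{poisson}
\frac18\int_0^{2\pi}|\mathcal P(z,\theta)-\mathcal P(z',\theta)|\,d\theta=\arcsin\left|\frac{z-z'}{1-\bar zz'}\right|,\qquad z,z'\in\Disc .
\end{equation}
Indeed, both sides are M\"obius invariant, so we may take $z=0$ and $z'=r>0$. Then $\mathcal P(r,\theta)>1$ exactly on the arc $\cos\theta>r$. This arc has length $2\arccos r$, and the integral of $\mathcal P(r,\cdot)$ over it is $2\pi-2\arccos r$. So the integral in \eqref{poisson} equals $2(2\pi-4\arccos r)=8\arcsin r$.

The functions $\mathcal P(\varphi_1,\theta)$ and $\mathcal P(\varphi_2,\theta)$ are harmonic on $Y$. By \eqref{poisson},
$$
U=\arcsin\left|\frac{\varphi_1-\varphi_2}{1-\bar\varphi_1\varphi_2}\right|
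$$
is therefore a continuous subharmonic function on $Y$, with $0\le U<\pi/2$.

\emph{Step 4: Green's identity.}
Fix $a>\pi/2$ and put
$$
V=a(2-q_1-q_2),\qquad \Phi=\max(U,V),\qquad G=\min(w_1,w_2).
$$
The functions $V$ and $\Phi$ are subharmonic, and $G$ is positive and superharmonic. The difference $\Phi-V$ is nonnegative. It vanishes unless both $q_1$ and $q_2$ exceed $1-\pi/(2a)$, so it has compact support. Hence
$$
\int_YG\,d\Delta(\Phi-V)=\int_Y(\Phi-V)\,d\Delta G\le0 .
$$
(Continuous subharmonic functions belong to $W^{1,2}_{\rm loc}$, and both integrals equal $-\int\nabla G\cdot\nabla(\Phi-V)$.) Together with \eqref{pull} this yields
\begin{equation}\label{upper}
\int_YG\,d\Delta\Phi\le\int_YG\,d\Delta V=a\int_YG\,d(\nu_1+\nu_2)\le2apm .
\end{equation}

\emph{Step 5: the mass on the diagonal.}
The points $(P,P)$ with $P\in K$ form a copy of $K$ in $Y$, on which $G=w$ and $U=V=\Phi=0$. Near one of its arcs, $\tau_1=t+\ii s$ is a coordinate on $Y$. In this coordinate $\varphi_1=f(t+\ii s)$ and $\varphi_2=f(t-\ii s)$, where $f=\varphi\circ\tau^{-1}$. Therefore
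$$
\Phi(t+\ii s)\ge U(t+\ii s)=2|s|\,\rho(t)+O(s^2),\qquad \rho=\frac{|f'|}{1-|f|^2}.
$$
Let $\chi(t)\ge0$ be smooth and supported inside the arc, and let $\psi_\delta(s)=(1-|s|/\delta)_+$. Since $\Phi=0$ on the arc, for small $\delta>0$ we have
$$
\int\chi\psi_\delta\,d\Delta\Phi=\int\chi(t)\,\frac{\Phi(t+\ii\delta)+\Phi(t-\ii\delta)}{\delta}\,dt+\iint\chi''\psi_\delta\,\Phi\,dt\,ds .
$$
Letting $\delta\to0$ shows that the restriction of the positive measure $\Delta\Phi$ to the arc is at least $4\rho(t)\,dt$. Now \eqref{upper} gives
$$
4\int_K\frac{w\,|d\varphi|}{1-|\varphi|^2}\le2apm,
$$
and it remains to let $a\downarrow\pi/2$.
\end{proof}

\begin{remark}\rm
Take $X=\Disc$, $\varphi(z)=z$ and $w=1-|z|^2$, so that $m=4\pi$. For univalent $\tau$ we recover the bound $\pi^2$ of \cite{Iv} for the length of $\tau^{-1}(\Real)$.
\end{remark}

\section{Angular parameter}\label{s:ang}

We begin with periodic families, such as $A+\e^{\ii\theta}C$. Throughout this section and the next we write $\theta=t+\ii s$ when $\theta$ is complex.

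\begin{theorem}\label{th:ang}
Let $h,M>0$, and let $B(\theta)$ be a $2\pi$-periodic family of bounded operators on a Banach space, holomorphic on the strip $|\im\theta|\le h$. Assume that
\begin{itemize}
\item[(a)] $\im\lambda\le M$ for all $\lambda\in\sigma(B(\theta))$ and all $\theta$ in the strip;
\item[(b)] for real $\theta$ the spectrum of $B(\theta)$ in $\Comp^+$ consists of $N(\theta)\le p$ discrete eigenvalues.
\end{itemize}
Then
\begin{equation}\label{main}
\int_0^{2\pi}\sum_{\im\lambda_j(\theta)>0}|\lambda_j'(\theta)|\,d\theta\le\frac{\pi pM}{h}\int_0^{2\pi}N(\theta)\,d\theta\le\frac{2\pi^2p^2M}{h}.
\end{equation}
\end{theorem}

The first inequality says that the average speed of an unstable eigenvalue is at most $\pi pM/h$, however short the intervals of instability may be.

\begin{proof}
Put $L=M/h$ and
$$
\Omega=\{(\theta,\lambda)\in(\Comp/2\pi\mathbb Z)\times\Comp:\ |s|<h,\ \im\lambda>L|s|\}.
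$$
We first check that the spectrum in $\Omega$ is discrete. This needs proof only in infinite dimension. By Vesentini's theorem \cite{Ves}, the logarithm of the spectral radius of a holomorphic function with values in a Banach algebra is subharmonic. Applied to $\e^{-\ii B(\theta)}$ in the Calkin algebra, it shows that
$$
\beta(\theta)=\max\{\im\lambda:\ \lambda I-B(\theta)\text{ is not Fredholm}\}
$$
is subharmonic. This function is periodic, with $\beta\le0$ for $s=0$ by (b), and $\beta\le M$ for $|s|=h$ by (a). The maximum principle gives $\beta\le L|s|$. So $\lambda I-B(\theta)$ is Fredholm in the half-plane $\im\lambda>L|s|$ and invertible for large $\lambda$. By the analytic Fredholm theorem, the spectrum in this half-plane consists of discrete eigenvalues.

Let $X$ be the spectral surface in $\Omega$, and define on it
$$
\tau=\tan(\theta/2),\qquad w=\im\lambda-L|s| .
$$
The map $\theta\mapsto\tan(\theta/2)$ is injective on $\Comp/2\pi\mathbb Z$ and takes real values only for real $\theta$. By (b), $\tau$ takes each real value at most $p$ times on $X$.

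The function $w$ is positive, and it is superharmonic as the minimum of two harmonic functions. On the set $\{w\ge\varepsilon\}$ we have $|s|\le h-\varepsilon/L$ by (a), and $\lambda$ is bounded. Hence this set is compact. The measure $-\Delta w=L\,\Delta|s|$ equals $2L\,dt$ on the curves $s=0$ and vanishes elsewhere. Its mass is
$$
m=2L\int_0^{2\pi}N(t)\,dt .
$$
Finally, $w=\im\lambda$ on $\Gamma$. So the second inequality in \eqref{key} is \eqref{main}.
\end{proof}

Let $E_h=\{\cos\theta:|\im\theta|\le h\}$ be the closed ellipse with foci $\pm1$ and semi-axes $\cosh h$, $\sinh h$. Every family which is real analytic on $[-1,1]$ is holomorphic on some $E_h$.

\begin{corollary}\label{cor:int}
Let $B(\tau)$ be a family of bounded operators on a Banach space such that for $\tau\in[-1,1]$ its spectrum in $\Comp^+$ consists of at most $p$ discrete eigenvalues. Let $\ell$ be the length of the eigenvalue curves in $\Comp^+$ over $[-1,1]$.
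\begin{itemize}
\item[(i)] If $B(\tau)$ is holomorphic and of norm at most $M$ on $E_h$, then $\ell\le\pi^2p^2M/h$.
\item[(ii)] If $B(\tau)=A+\tau C$, then $\ell\le\pi^2p^2(\norm A+2\norm C)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) apply Theorem~\ref{th:ang} to $B(\cos\theta)$, which runs through the family twice. For (ii) take $h=1$ and note that $\cosh1<2$.
\end{proof}

\begin{remark}\rm
There is a version for the exterior of the unit disc. Suppose that the spectral radius of $B(\theta)$ is at most $\e^M$ in the strip, and that (b) holds with $\{|\lambda|>1\}$ in place of $\Comp^+$. Then \eqref{main} holds for the length in $\{|\lambda|>1\}$, measured in the spherical metric $2|d\lambda|/(1+|\lambda|^2)$. In the proof one applies Vesentini's theorem to $B(\theta)$ itself, takes $w=\log|\lambda|-L|s|$ and $\varphi=1/\lambda$, and uses $\log r\ge(r^2-1)/(r^2+1)$ for $r\ge1$.
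\end{remark}

\begin{example}\label{ex:square}\rm
The order $p^2$ is optimal, even for $H$-selfadjoint matrix pencils. Let $\xi_1,\dots,\xi_p$ be the zeros of the Chebyshev polynomial $T_p$, let $Z$ be the cyclic shift of $\Comp^p$, and let $W(t)=Z\diag(t-\xi_1,\dots,t-\xi_p)$. The eigenvalues of $W(t)$ are the roots of $\lambda^p=2^{1-p}T_p(t)$. On $[-1,1]$ their common modulus moves $2p$ times between $0$ and $2^{1/p-1}\in(\frac12,1]$. So they travel a total distance of at least $p^2$. For real $t$ put
$$
A+tC=\begin{bmatrix}W(t)+2\ii I&0\\0&W(t)^*-2\ii I\end{bmatrix},\qquad H=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
$$
This pencil is $H$-selfadjoint with $\kappa=p$, it has exactly $p$ eigenvalues in $\Comp^+$ for $t\in[-1,1]$, and $\norm A\le3$, $\norm C=1$. Hence $p^2\le\ell\le5\pi^2p^2$.
\end{example}

\section{Eigenvalues of nonpositive type as global functions of the parameter}\label{s:global}

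We now work in a Pontryagin space with $\kappa$ negative squares, as in Section~\ref{s:prel}. A real eigenvalue of nonpositive type need not be isolated, so a bound for the length does not by itself exclude motion of Cantor function type. We rule this out with the theorem of F.~and M.~Riesz: a complex measure on the circle whose negative Fourier coefficients vanish is absolutely continuous.

\begin{theorem}\label{th:pont}
Let $B(\tau)$ be a family of bounded operators in $\cH$ which is holomorphic and of norm at most $M$ on $E_h$, and $H$-selfadjoint for $\tau\in[-1,1]$. Then the following holds.
\begin{itemize}
\item[(i)] The eigenvalues of nonpositive type can be enumerated by continuous functions $\alpha_1,\dots,\alpha_\kappa$ on $[-1,1]$.
\item[(ii)] In every such enumeration all $\alpha_j$ are absolutely continuous.
\item[(iii)] Every such enumeration satisfies
$$
\sum_{j=1}^\kappa\int_{-1}^1|\alpha_j'(\tau)|\,d\tau\le\frac{\pi^2\kappa^2M}{h}.
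$$
\end{itemize}
\end{theorem}

\begin{proof}
We substitute $\tau=\cos\theta$ and regard everything as a $2\pi$-periodic function of $\theta$. Since $\arccos$ is monotone and absolutely continuous, it suffices to prove (ii) in the variable $\theta$. In (iii) we have to bound the integral over $[0,2\pi]$ by $2\pi^2\kappa^2M/h$.

\emph{Step 1: continuity and bounded variation.}
For $0<\eta\le1$ put $B_\eta(\theta)=B(\cos\theta)-\ii\eta H$. For real $\theta$ let $\alpha^\eta(\theta)$ be the unordered $\kappa$-tuple of its eigenvalues in $\Comp^+$, and let $\alpha(\theta)$ be the tuple of eigenvalues of nonpositive type of $B(\cos\theta)$. By Lemma~\ref{l:pont}(iii), $\alpha^{\eta_n}(\theta_n)\to\alpha(\theta)$ whenever $\theta_n\to\theta$ and $\eta_n\to0$. Hence $\alpha$ is continuous and $\alpha^\eta\to\alpha$ uniformly. A continuous unordered tuple on an interval has a continuous enumeration \cite[Theorem II.5.2]{Kato}, so (i) holds. Fix any such enumeration.

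By Lemma~\ref{l:pont}(ii), the eigenvalues in $\alpha^\eta$ are separated from the rest of the spectrum. They are therefore continuous, and analytic except at finitely many points of $[0,2\pi]$. By Theorem~\ref{th:ang}, the variation of $\alpha^\eta$ on $[0,2\pi]$ in the metric $d$ is at most $2\pi^2\kappa^2(M+\eta)/h$. Let $v(\theta)$ be the variation of $\alpha$ on $[0,\theta]$. Variation is lower semicontinuous, so
\begin{equation}\label{var}
v(2\pi)\le2\pi^2\kappa^2M/h .
\end{equation}

The real parts of a tuple, arranged in increasing order, are Lipschitz functions of the tuple, and so are the ordered imaginary parts. By \eqref{var} and Lemma~\ref{l:sel}, each $\alpha_j$ has bounded variation. The same then holds for the power sums
$$
S_k=\alpha_1^k+\dots+\alpha_\kappa^k,\qquad k\ge1 .
$$

\emph{Step 2: $S_1$ is absolutely continuous.}
Let $S^\eta(\theta)$ be the sum of the eigenvalues of $B_\eta(\theta)$ in $\Comp^+$. It is holomorphic near the real axis. Let $u_\eta(t)=\im S^\eta(t)$ for real $t$, let $L=(M+1)/h$, and let $\Lambda$ be the Fourier multiplier $\e^{\ii nt}\mapsto|n|\e^{\ii nt}$. We claim that
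\begin{equation}\label{onesided}
\pm(\re S^\eta)'\le\kappa L-\Lambda u_\eta\qquad\text{on }\Real .
\end{equation}

Fix $\eta$, and choose $\varepsilon>0$ smaller than the imaginary parts of all entries of $\alpha^\eta(t)$, $t\in\Real$. For $|s|<h$ put
$$
F(\theta)=\sum_{\lambda\in\sigma(B_\eta(\theta))}(\im\lambda-L|s|-\varepsilon)_+ ,
$$
with multiplicities. Let $X$ and $w$ be as in the proof of Theorem~\ref{th:ang}, for the family $B_\eta$ and the constant $M+1$. Then $F$ is the sum over the fibres of $X$ of the function $(w-\varepsilon)_+$, which is continuous, compactly supported, and subharmonic where $s\ne0$. So $F$ is continuous and vanishes for $|s|$ close to $h$. It is subharmonic for $s\neq0$, since isolated branch values are removable. We extend $F$ by zero to all $s$.

On the real axis $F=u_\eta-\kappa\varepsilon$. Let $\tilde u_\eta(t,s)=\sum_n\hat u_\eta(n)\e^{\ii nt-|n||s|}$ be the Poisson extension of $u_\eta$ to both half-planes. The maximum principle for bounded subharmonic functions gives $F\le\tilde u_\eta-\kappa\varepsilon$. On the other hand, $F\ge\im S^\eta-\kappa L|s|-\kappa\varepsilon$ for small $|s|$. Therefore
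$$
\im S^\eta(t+\ii s)\le\tilde u_\eta(t,s)+\kappa L|s|
$$
for small $|s|$, with equality at $s=0$. We compare the one-sided derivatives at $s=0$ and use $\partial_s\im S^\eta=\partial_t\re S^\eta$. This gives \eqref{onesided}.

Let $\eta\to0$ and put $u=\im S_1$. By uniform convergence,
\begin{equation}\label{limit}
\pm(\re S_1)'\le\kappa L-\Lambda u
\end{equation}
in the sense of distributions. Adding the two inequalities shows that $\kappa L-\Lambda u$ is a positive distribution, so $\Lambda u$ is a real measure. By Step 1, $u'$ is a real measure too. The complex measure $\Lambda u-\ii u'$ has the Fourier coefficients $(|n|+n)\hat u(n)$, which vanish for $n<0$. By the theorem of F.~and M.~Riesz, the measures $\Lambda u$ and $u'$ are absolutely continuous. By \eqref{limit}, so is $(\re S_1)'$. Thus $S_1$ is an absolutely continuous function.

\emph{Step 3: all $S_k$ are absolutely continuous.}
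Let $f(z)=z+\delta z^k$, where $\delta>0$ and $\delta kM^{k-1}\le1$. Since $|\im z^k|\le k|z|^{k-1}|\im z|$, the numbers $f(\alpha_j)$ lie in $\Comp^+\cup\Real$. So a subspace as in Lemma~\ref{l:pont}(i) for $B(\tau)$ is also such a subspace for the $H$-selfadjoint operator $f(B(\tau))$. The eigenvalues of nonpositive type of this operator are therefore $f(\alpha_1),\dots,f(\alpha_\kappa)$. Steps 1 and 2, applied to the family $f(B(\tau))$, show that $S_1+\delta S_k$ is absolutely continuous. Hence so is $S_k$.

\emph{Step 4: the individual eigenvalues.}
Fix a partition of $\{1,\dots,\kappa\}$ into blocks of sizes $m_1,\dots,m_r$. Let $E$ be the set of $\theta$ at which $\alpha_i(\theta)=\alpha_j(\theta)$ holds exactly when $i$ and $j$ are in the same block. The map
$$
(z_1,\dots,z_r)\mapsto\Big(\sum_{i=1}^rm_iz_i^k\Big)_{k=1}^r
$$
has the Jacobi matrix $[km_iz_i^{k-1}]$, which is invertible when the $z_i$ are distinct. By the inverse function theorem, every point of $E$ has a relative neighbourhood in $E$ on which each $\alpha_j$ is a Lipschitz function of $(S_1,\dots,S_r)$. Countably many such sets, taken over all partitions, cover $[0,2\pi]$.

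An absolutely continuous curve maps null sets to sets of length zero. By Step 3, the functions $\re\alpha_j$ and $\im\alpha_j$ therefore map null sets to null sets. They are also continuous and of bounded variation. By the Banach--Zarecki theorem they are absolutely continuous, which is (ii).

Finally, for fixed $\theta$ and all $\theta'$ close to it, an optimal matching of $\alpha(\theta')$ with $\alpha(\theta)$ can only permute equal entries of $\alpha(\theta)$. Hence
$$
\sum_j|\alpha_j(\theta')-\alpha_j(\theta)|=d(\alpha(\theta'),\alpha(\theta))\le|v(\theta')-v(\theta)| .
$$
So $\sum_j|\alpha_j'|\le v'$ almost everywhere, and (iii) follows from \eqref{var}.
\end{proof}

\begin{corollary}\label{cor:unb}
Let $A(t)$, $t\in[-1,1]$, be possibly unbounded selfadjoint operators in a Pontryagin space. Assume that $z_0$ lies in all their resolvent sets and that $R(t)=(A(t)-z_0I)^{-1}$ is real analytic on $[-1,1]$ in the operator norm. Let $\alpha:[-1,1]\to\Comp$ be continuous, and suppose that each $\alpha(t)$ is an eigenvalue of $A(t)$ with a nonpositive eigenvector. Then $\alpha$ is absolutely continuous.
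\end{corollary}

\begin{proof}
Put $R^\#(t)=HR(t)^*H=(A(t)-\bar z_0I)^{-1}$. Theorem~\ref{th:pont} applies to the families $R+R^\#$ and $\ii(R-R^\#)$. The given eigenvector is an eigenvector of both, with the eigenvalues
$$
\beta_1=\frac1{\alpha-z_0}+\frac1{\alpha-\bar z_0},\qquad \beta_2=\frac{\ii}{\alpha-z_0}-\frac{\ii}{\alpha-\bar z_0}.
$$
Each $\beta_i$ is a continuous selection from the eigenvalues of nonpositive type of the corresponding family and their conjugates. By Lemma~\ref{l:sel} it is absolutely continuous. Hence so is the nonvanishing function $(\alpha-z_0)^{-1}=(\beta_1-\ii\beta_2)/2$, and with it $\alpha$.
\end{proof}

\begin{remark}\rm
By Example~\ref{ex:square}, the order $\kappa^2$ in Theorem~\ref{th:pont}(iii) is optimal. Also, no exponent $r>1$ gives $\alpha_j'\in L^r$ for all $\kappa$. To see this let $n=2\kappa+1$, let $A$ be the nilpotent Jordan block of size $n$, and let $H$ have ones on the antidiagonal and zeros elsewhere. The eigenvalues of the $H$-selfadjoint matrix $A+te_ne_1^*$ are the roots of $\lambda^n=t$, so $\alpha_j'\notin L^r$ for $r\ge1+1/(2\kappa)$. We do not settle whether dimension-free $L^r$ bounds hold for $1<r<1+1/(2\kappa)$, or whether analyticity can be replaced by smoothness.
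\end{remark}

\section{Finite rank perturbations of unstructured and structured matrices}\label{s:rank}

For perturbations of low rank, another choice of the weight $w$ gives bounds over the entire range of the parameter. Spherical length refers to the metric $2|d\lambda|/(1+|\lambda|^2)$.

\begin{theorem}\label{th:rank}
Let $A,C\in\Comp^{n\times n}$, where $C$ has rank $k$, and let $\gamma\subseteq\Comp$ be a line or a circle. Assume that for every $\tau\in\gamma$ the matrix $A+\tau C$ has at most $p$ eigenvalues in a set $D$. Let $\tau$ run once through $\gamma$.
\begin{itemize}
\item[(i)] If $D$ is an open disc of radius $r$, then the eigenvalue curves have length at most $\pi^2pkr$ in $D$.
\item[(ii)] If $D$ is an open half-plane bounded by a line through $0$, then they have spherical length at most $\pi^2pk$ in $D$.
\item[(iii)] For $p=1$ and every $k$, the constant $\pi^2$ in {\rm(i)} is the best one valid for all $n$. For no $p,k\ge1$ can it be replaced by a number below $2$.
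\end{itemize}
\end{theorem}

\begin{proof}
The polynomial $\det(\lambda I-A-\tau C)$ is monic in $\lambda$ and has degree at most $k$ in $\tau$. Its irreducible factors which do not involve $\tau$ give constant eigenvalues, called frozen in \cite{RW}, and these contribute no length. Let $\hat X$ be the disjoint union of the compact Riemann surfaces of the other factors, with repetitions. Both $\tau$ and $\lambda$ are nonconstant on each component, and $\lambda$ has degree at most $k$ on $\hat X$. Put $X=\lambda^{-1}(D)$. After composing $\tau$ with a M\"obius transformation, we may assume that $\gamma$ is the real line and that condition (a) of Proposition~\ref{p:key} holds.

In case (i) we may assume that $D=\Disc$. Take $\varphi=\lambda$ and $w=1-|\lambda|^2$. Then $m\le4\pi k$, and \eqref{key} reads $\int_\Gamma|d\lambda|\le\pi^2pk$.

In case (ii) let $\varphi$ be $\lambda$ followed by a rotation of the sphere which takes $D$ to $\Disc$, and let $w=(1-|\varphi|^2)/(1+|\varphi|^2)$. The function $(1-|z|^2)/(1+|z|^2)$ is superharmonic in $\Disc$ with mass $2\pi$. So $m\le2\pi k$, and \eqref{key} gives $\int_\Gamma2|d\varphi|/(1+|\varphi|^2)\le\pi^2pk$.

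For (iii), \O yma \cite{Oy2} constructed univalent functions $f$ on $\Disc$ for which the length of $f^{-1}(\Real)$ is arbitrarily close to $\pi^2$. Replace $f(z)$ by $f(\varrho z)$ with $\varrho<1$ close to $1$, and then by a Taylor polynomial of high degree. Univalence in $\Disc$ is preserved, and compact subarcs of the level set change arbitrarily little. So we may take $f$ to be a polynomial. The companion matrix of $f(\lambda)-t$, normalized to be monic, has the form $A+tuv^*$. This settles the case $k=1$.

For general $k$ take the direct sum of the companion matrices of $f(\lambda)+c_i-t$, $i=1,\dots,k$, with real $c_i$ for which the sets $f(\Disc)+c_i$ are disjoint. The same construction with $f(\lambda)=\lambda^p$ gives the length $2pk$.
\end{proof}

We conclude with the two structured classes considered in \cite{RW}. For a real nonsingular skew-symmetric $J$, a real matrix $A$ is \emph{$J$-Hamiltonian} if $JA$ is symmetric.

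\begin{corollary}
Let $A$ and $C$ be $n\times n$ matrices, where $C$ has rank $k$. Let $\ell$ be the total spherical length of all $n$ eigenvalue curves of $A+tC$, $t\in\Real$.
\begin{itemize}
\item[(H)] If $A$ and $C$ are $H$-selfadjoint, where $H$ is any nonsingular Hermitian matrix with $\kappa$ negative eigenvalues, then $\ell\le2\pi k(1+\pi\kappa)$.
\item[(J)] If $A$ and $C$ are $J$-Hamiltonian and $JA$ has $\kappa$ negative eigenvalues, then $\ell\le2\pi k(1+\pi(\kappa+k))$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (H) the form $x^*Hx$ vanishes on the spectral subspace of $A+tC$ for the upper half-plane, and on that for the lower half-plane. Each has therefore dimension at most $\kappa$, and by Theorem~\ref{th:rank}(ii) each half-plane contributes at most $\pi^2\kappa k$. Since $\lambda$ has degree at most $k$ on $\hat X$, motion along the real axis contributes at most $2\pi k$.

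In case (J) the symmetric matrix $S=J(A+tC)$ has at most $\kappa+k$ negative eigenvalues. The form $x^*Sx$ is constant along the solutions of $x'=(A+tC)x$. So it vanishes on the spectral subspace $\cL$ for the open right half-plane, and hence on the direct sum of $\cL$ and $\ker S=\ker(A+tC)$. It follows that $\dim\cL\le\kappa+k$. The same holds for the left half-plane, and we finish as before, with the imaginary axis in place of the real one.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AI} T.Ya. Azizov and I.S. Iokhvidov, \emph{Linear Operators in Spaces with an Indefinite Metric}, Wiley, Chichester, 1989.

\bibitem{Biane} P. Biane, On the free convolution with a semi-circular distribution, \emph{Indiana Univ. Math. J.} 46 (1997), 705--718.

\bibitem{BRRY} M. Braverman, A. Rao, R. Raz and A. Yehudayoff, Pseudorandom generators for regular branching programs, \emph{SIAM J. Comput.} 43 (2014), 973--986.

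\bibitem{BF} B. Brown Flinn, Hyperbolic convexity and level sets of analytic functions, \emph{Indiana Univ. Math. J.} 32 (1983), 831--841.

\bibitem{EH} A. Eremenko and W. Hayman, On the length of lemniscates, \emph{Michigan Math. J.} 46 (1999), 409--415.

\bibitem{FHM} J.L. Fern\'andez, J. Heinonen and O. Martio, Quasilines and conformal mappings, \emph{J. Analyse Math.} 52 (1989), 117--132.

\bibitem{HW} W.K. Hayman and J.M.G. Wu, Level sets of univalent functions, \emph{Comment. Math. Helv.} 56 (1981), 366--403.

\bibitem{Iv} P. Ivanisvili, The Hayman--Wu constant is $\pi^2$, arXiv:2608.12844.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{LN} H. Langer and B. Najman, Perturbation theory for definitizable operators in Krein spaces, \emph{J. Operator Theory} 9 (1983), 297--317.

\bibitem{Oy1} K. \O yma, Harmonic measure and conformal length, \emph{Proc. Amer. Math. Soc.} 115 (1992), 687--689.

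\bibitem{Oy2} K. \O yma, The Hayman--Wu constant, \emph{Proc. Amer. Math. Soc.} 119 (1993), 337--338.

\bibitem{PR} A. Parusi\'nski and A. Rainer, Optimal Sobolev regularity of roots of polynomials, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} (4) 51 (2018), 1343--1387.

\bibitem{RW} A.C.M. Ran and M. Wojtylak, Global properties of eigenvalues of parametric rank one perturbations for unstructured and structured matrices, arXiv:2007.01188; Part II, arXiv:2203.07811.

\bibitem{SWW} H.S.V. de Snoo, H. Winkler and M. Wojtylak, Zeros of nonpositive type of generalized Nevanlinna functions with one negative square, \emph{J. Math. Anal. Appl.} 382 (2011), 399--417.

\bibitem{SWW2} H.S.V. de Snoo, H. Winkler and M. Wojtylak, Global and local behavior of zeros of nonpositive type, arXiv:1306.1117.

\bibitem{Sol} A.Yu. Solynin, Hyperbolic convexity and the analytic fixed point function, \emph{Proc. Amer. Math. Soc.} 135 (2007), 1181--1186.

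\bibitem{Ves} E. Vesentini, On the subharmonicity of the spectral radius, \emph{Boll. Un. Mat. Ital.} (4) 1 (1968), 427--429.

\end{thebibliography}
\end{document}
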